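# A Provably Efficient Model-Free Algorithm for Constrained MDPs with Realizable Q-Functions and Exponentially Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a *model-free*, *simulator-free* algorithm for episodic Constrained Markov Decision Processes (CMDPs) with an arbitrary state space and a general function class $\mathcal F$. The class only has to contain the reward and utility Q-functions of *one* policy, the one we compete with. No Bellman completeness, policy class or model class is needed. The algorithm, *Priced-Q*, keeps virtual queues for the candidate Q-functions and charges a candidate for being relied upon. Over $K$ episodes, its regret and constraint violation are
$$\tilde{\mathcal O}\Big(H^2\sqrt{\kappa AK\,(H\log|\mathcal F|+\log J)}\Big).$$
Here $H$ is the horizon, $A$ is the number of actions, $J$ is the number of constraints, and $\kappa$ is the pushforward coverability coefficient, which is $\mathcal O(d)$ for every MDP of rank $d$. The dependence on $\kappa$, $A$ and $K$ is optimal up to logarithms, and Slater's condition is not required. If $\mathcal F$ also contains the Q-functions of a strictly feasible policy, the violation is zero for large $K$ and the regret remains of order $\sqrt K$.

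## 1 Introduction

A reinforcement learning (RL) agent that controls a physical system must respect many requirements at once, and it rarely sees the same state twice. CMDPs [2] model the requirements, and function approximation handles the states. A common way to combine the two is to learn one Q-function for the reward and one for each constraint, and to act greedily on a weighted sum of them.

Wei, Liu and Ying [22] analyzed this design in the tabular case. Their algorithm, Triple-Q, uses neither a model nor a simulator, and has regret of order $K^{4/5}$ with zero violation. They asked which regret rate model-free methods can reach. They also proposed replacing the tables by function approximators, which they tested experimentally, and adding a Q-function for every further constraint. This raises the question studied here:

> *Is it enough that the approximators can represent the Q-functions of an optimal constrained policy? If so, at what rate, and at what cost per constraint?*

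Published guarantees for CMDPs ask for more. Square-root regret is known for tabular problems [9], for linear transition models [7], and for linear MDPs with known features [11, 27]. Low-rank CMDPs have been treated by representation learning [14, 25]. The algorithm of [19] needs a local simulator and linear Q-functions for all policies. The general critic classes of [20] are used to evaluate every policy that the algorithm visits.

Without constraints, realizability of the optimal Q-function suffices under low Bellman rank [12], with $\sqrt K$ regret [8]. Under coverability, [23] assumes Bellman completeness and [16] assumes a simulator with resets. The pushforward condition that we use comes from offline RL [24]. It has been applied online with resets [16], and with a class of decoders and latent models [3]. Realizability of a single policy's Q-function has also been studied in imitation learning, where that policy can be observed [21].

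**Table 1: Guarantees without a model class.**

| Algorithm | Dynamics | Further requirement | Regret in $K$ | Violation |
|---|---|---|---|---|
| Triple-Q [22] | tabular | Slater's condition | $K^{4/5}$ | $0$ |
| [11] | linear | known features, Slater's condition | $\sqrt K$ | $0$ |
| AVE [8] | low Bellman rank | optimal Q-function in class | $\sqrt K$ | no constraints |
| GOLF [23] | coverable | Bellman completeness | $\sqrt K$ | no constraints |
| **Priced-Q** | pushforward coverable | one policy's Q-functions in class | $\sqrt K$ | $\sqrt K$ |
| **Priced-Q** | pushforward coverable | also those of a Slater policy | $\sqrt K$ | $0$ |

### 1.1 Main Contributions

We answer the question affirmatively under pushforward coverability. The rate is $\sqrt K$, and $J$ constraints add only $\log J$ to the complexity of the class. We know of no earlier result that achieves both under realizability alone, even for Block MDPs.

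Two obstacles prevent a direct use of unconstrained methods.

- An optimal constrained policy may randomize, and it need not be greedy for a given weighted sum of its own Q-functions. Such a sum satisfies only a Bellman *inequality*. A test of the Bellman equation, as in [8, 12], can therefore discard the true candidate.
- The weights must keep moving. Restarting a $\sqrt n$-regret learner with new weights every $n$ episodes gives a bound of order $K/\sqrt n+\sqrt{Kn}\ge K^{3/4}$.

Priced-Q tests only the inequality, and it changes its weights after every episode. Its new ingredient is a price on each candidate. We prove a deterministic drift bound showing that these prices pay for the errors of acting on a combination of many candidates. The algorithm never estimates a transition kernel, a density ratio or a covering distribution.

The result is statistical. Like the algorithms of [8, 12], Priced-Q enumerates its class.

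## 2 Problem Formulation

An episodic CMDP has a standard Borel state space $\mathcal S$, a set of $A$ actions, a horizon $H$, an initial distribution $\mu_0$, and transition kernels $\mathbb P_h$. At step $h$ the agent observes $x_h$, chooses $a_h$, and observes the vector
$$\mathbf g_h(x_h,a_h)=\big(r_h,g_h^{(1)},\dots,g_h^{(J)}\big)(x_h,a_h)\in[0,1]^{J+1}.$$
Coordinate $0$ is the reward, and the other $J\ge1$ coordinates are utilities. The agent does not know $\mu_0$, $\mathbb P$ or $\mathbf g$, and every episode starts from $\mu_0$. All functions are measurable. We write $\mathbb P_hv(x,a)$ for the mean of $v$ under $\mathbb P_h(\cdot|x,a)$.

For a Markov, possibly randomized, policy $\pi$, define
$$\mathbf Q_h^\pi(x,a)=\mathbb E^\pi\Big[\sum_{h'=h}^H\mathbf g_{h'}\,\Big|\,x_h=x,a_h=a\Big],\qquad \mathbf V^\pi=(V^\pi,W_1^\pi,\dots,W_J^\pi)=\mathbb E^\pi\Big[\sum_{h=1}^H\mathbf g_h\Big].$$
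Given thresholds $\rho_j\in[0,H]$, the goal is to maximize $V^\pi$ subject to $W_j^\pi\ge\rho_j$ for all $j$. The agent has a finite class $\mathcal F$ of sequences $q=(q_h)_{h=1}^H$, where $q_h(x,a)\in[0,H]^{J+1}$.

**Assumption 1 (Realizability).** There is a feasible policy $\pi^*$ with $\mathbf Q^{\pi^*}\in\mathcal F$.

The main case is that $\pi^*$ is optimal, but we never use optimality. If $\pi_k$ is the policy in episode $k$, we set
$$\text{Regret}(n)=\sum_{k=1}^n\big(V^{\pi^*}-V^{\pi_k}\big),\qquad \text{Violation}(n)=\max_{1\le j\le J}\sum_{k=1}^n\big(\rho_j-W_j^{\pi_k}\big).$$
As in [22], terms from different episodes may cancel.

**Assumption 2 (Pushforward coverability).** There are a known $\kappa\ge1$ and unknown probability measures $\nu_h$ such that $\mathbb P_h(\cdot|x,a)\le\kappa\,\nu_h(\cdot)$ for all $h,x,a$.

Assumption 2 holds in the following cases.

- For a tabular or Block MDP with $S$ (latent) states, $\kappa=S$ works.
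- If the measures $\mathbb P_h(\cdot|x,a)$ span a space of dimension at most $d$, then $\kappa=2d$ works. Choose a basis among them whose absolute determinant is at least half the supremum. By Cramer's rule, all coefficients in this basis lie in $[-2,2]$, so we may take $\nu_h$ to be the average of the basis.
- If $x_{h+1}=\phi_h(x_h,a_h)+\mathcal N(0,\varsigma^2I_d)$ for arbitrary maps $\phi_h$ into $[0,1]^d$, then integrating the largest density gives $\kappa=(1+1/(\varsigma\sqrt{2\pi}))^d$. These kernels can have infinite rank.

The last assumption is used only to obtain zero violation.

**Assumption 3 (Slater's condition).** There are $\delta>0$ and a policy $\pi^\circ$ with $\mathbf Q^{\pi^\circ}\in\mathcal F$ and $W_j^{\pi^\circ}\ge\rho_j+\delta$ for all $j$.

**Remark 1.** If every coordinate has its own parameters, then $\log|\mathcal F|$ itself grows linearly in $J$. It need not grow when parameters are shared. For example, if all coordinates are known affine functions of one measurement vector, then one class for the Q-function of that vector serves any number of constraints.

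## 3 Priced-Q

Let $\lambda$ be a probability vector on $\{0,\dots,J\}$. For every policy $\pi$, with $\mathbf Q_{H+1}^\pi=0$, the Bellman equation gives
$$\lambda\cdot\mathbf Q_h^\pi(x,a)\le\lambda\cdot\mathbf g_h(x,a)+\mathbb P_h\Big[\max_{a'}\lambda\cdot\mathbf Q_{h+1}^\pi(\cdot,a')\Big](x,a).\tag{1}$$
Hence the greedy policy for $\lambda\cdot\mathbf Q^{\pi^*}$ is at least as good as $\pi^*$ in direction $\lambda$. This is Blackwell's approachability condition [6], which was applied to constrained RL in [17]. Our task is to meet it approximately without knowing which member of $\mathcal F$ is $\mathbf Q^{\pi^*}$.

Add a step $h=0$ with one state, one action, $\mathbf g_0=0$ and $\mathbb P_0=\nu_0=\mu_0$. Priced-Q aims at the normalized target
$$\tau=\Big(b,\frac{\rho_1+\epsilon}{H},\dots,\frac{\rho_J+\epsilon}{H}\Big),$$
where $b$ is a guess of the normalized reward and $\epsilon\ge0$ tightens the constraints as in [22].

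A *candidate* is a pair $\theta=(q,q')\in\Theta=\mathcal F\times\mathcal F$. Given $\lambda$ and $\tau$, define
$$f_0^\theta=\lambda\cdot\tau,\qquad f_h^\theta=\frac1H\max\{\lambda\cdot q_h,\ \lambda\cdot q_h'\}\quad(1\le h\le H),\qquad v_h^\theta(x)=\max_af_h^\theta(x,a),$$
and let $v_{H+1}^\theta=0$. The maximum over a pair, as in generalized policy improvement [5], lets us compete with mixtures of two policies.

The algorithm has four components.

- **A priced envelope.** The algorithm keeps a set $\mathcal G$ of surviving candidates, and $N$ is its size at the start of the current *frame*. Each candidate has virtual queues $Z_0^\theta,\dots,Z_H^\theta$ and prices $p_h^\theta=\sum_{h'\ge h}Z_{h'}^\theta$. Actions are greedy for
$$\gamma_h(x,a)=\min\Big\{\gamma\ge0:\ \frac1N\sum_{\theta\in\mathcal G}\big(f_h^\theta(x,a)-p_h^\theta-\gamma\big)^+\le\sigma\Big\}.\tag{2}$$
This is a soft maximum of the priced predictions, with a threshold of the sparsemax type [15].

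- **Stakes.** At each visited pair, a candidate stakes the amount by which it exceeds the envelope. Its stake and temporal-difference error are
$$s_h^\theta=\big(f_h^\theta(x_h,a_h)-p_h^\theta-\gamma_h(x_h,a_h)\big)^+\,\mathbb I\{\gamma_h(x_h,a_h)>0\},$$
$$\xi_h^\theta=f_h^\theta(x_h,a_h)-\frac{\lambda\cdot\mathbf g_h(x_h,a_h)}H-v_{h+1}^\theta(x_{h+1}).$$
Stakes are the arrivals to the candidate's queues.

- **One-sided elimination.** A counter $B^\theta$ collects the stake-weighted evidence that $\theta$ violates the Bellman inequality. A frame ends when half of its candidates have been removed, as in the halving algorithm [13].

- **Weights and target.** The vector $\lambda$ is set by exponential weights [10] on the cumulative deficits $X$. The guess $b$ stays fixed during a *run*, and it is lowered if every candidate is removed.

For $K\ge2$, set
$$I=1+\lfloor\log_2K\rfloor,\quad \iota=3\log K,\quad m=I^2(1+2\log_2|\mathcal F|),\quad L=m(\iota+H)+\log(J+1).$$

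---

**Algorithm 1: Priced-Q**

Set $\sigma=\frac1{8H}\sqrt{L/(\kappa AK)}$ and $\eta=H\sigma$. Initialize $X=0\in\mathbb R^{J+1}$ and $u=1$. For episodes $k=1,\dots,K$:

1. If $k\in\{1,2,4,\dots\}$ or $\mathcal G=\emptyset$, start a **run**. With $i=\lfloor\log_2k\rfloor$, set
$$c=i+1+\sum_{k'<k}(b_{k'}-u),\qquad b=(u-2^{-i}c)^+,\qquad\mathcal G=\Theta.$$
2. If a run has just started or $|\mathcal G|\le N/2$, start a **frame**. Set $N=|\mathcal G|$, and set all $Z_h^\theta$ and $B^\theta$ to zero.
3. Set $b_k=b$ and $\lambda(j)\propto e^{\eta X(j)}$.
4. Play the episode with $a_h\in\arg\max_a\gamma_h(x_h,a)$, breaking ties in a fixed order. Compute all $s_h^\theta$ and $\xi_h^\theta$, and $y=\frac1H\sum_h\mathbf g_h(x_h,a_h)$.
5. For $\theta\in\mathcal G$, update
$$Z_h^\theta\leftarrow(Z_h^\theta+s_h^\theta-4\sigma)^+\quad(0\le h\le H),\qquad B^\theta\leftarrow B^\theta+\sum_{h=0}^Hs_h^\theta\big(\xi_h^\theta-s_h^\theta/2\big).$$
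6. Remove from $\mathcal G$ every $\theta$ with $B^\theta\ge\iota$. If $\mathcal G$ becomes empty, the run is **refuted** and $u\leftarrow b$.
7. Update $X\leftarrow X+\tau-y$.

---

Priced-Q stores $\mathcal O(H|\mathcal F|^2+J)$ numbers and no past episodes. It does not need to know $\delta$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $R=30H^2\sqrt{\kappa AKL}$.*

*(a) With $\epsilon=0$, with probability at least $1-2/K^2$, for all $n\le K$,*
$$\text{Regret}(n)\le R,\qquad\text{Violation}(n)\le R.$$

*(b) Suppose also that Assumption 3 holds and $K\ge900H^4\kappa AL/\delta^2$. With $\epsilon=R/K$, with probability at least $1-2/K^2$,*
$$\text{Regret}(K)\le\frac{2HR}\delta,\qquad\text{Violation}(K)\le0.$$

## 4 Proof of the Main Theorem

### 4.1 Notation

A subscript $k$ marks the value used during episode $k$, before lines 5–7. We omit it when only one episode is involved. Write
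$$\langle\varphi\rangle=\frac1N\sum_{\theta\in\mathcal G}\varphi^\theta.$$
Line 2 ensures $\frac12<\langle1\rangle\le1$. Define the envelope of a state and the *excess* of a candidate by
$$\Gamma_h(x)=\max_a\gamma_h(x,a),\qquad e_h^\theta(x)=\big(v_h^\theta(x)-p_h^\theta-\Gamma_h(x)\big)^+.$$
At step $H+1$, all of $\Gamma$, $p$ and $e$ are zero. Let $\bar e_h^\theta=\mathbb P_he_{h+1}^\theta(x_h,a_h)$, and write $\nu_h[\varphi]=\int\varphi\,d\nu_h$.

We prove both parts together. In part (a), put $\pi^\circ=\pi^*$ and $\alpha=0$. In part (b), put $\alpha=\epsilon/\delta$, which is at most $1$ by the condition on $K$. Let
$$\theta^*=(\mathbf Q^{\pi^*},\mathbf Q^{\pi^\circ}),\qquad\mathbf V^\sharp=(1-\alpha)\mathbf V^{\pi^*}+\alpha\mathbf V^{\pi^\circ},\qquad b^*=\mathbf V^\sharp(0)/H.$$
Then
$$Hb^*\ge V^{\pi^*}-\alpha H,\qquad\mathbf V^\sharp(j)\ge\rho_j+\epsilon\quad(1\le j\le J).\tag{3}$$

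The first part of Lemma 5 shows, directly from the algorithm, that $b\in[0,1]$. Together with (3), this gives $\tau\in[0,1]^{J+1}$. Thus $f,v,\gamma,\Gamma,s,e$ all take values in $[0,1]$.

By continuity, the inequality in (2) is an equality when the minimum is positive. Also, $e_h^\theta(x)\le\sum_a(f_h^\theta(x,a)-p_h^\theta-\gamma_h(x,a))^+$. Therefore
$$\langle s_h\rangle=\sigma\,\mathbb I\{\Gamma_h(x_h)>0\},\qquad\langle e_h(x)\rangle\le A\sigma\quad\text{for every }x.\tag{4}$$

### 4.2 Regret

By the exponential-weights bound in Lemma 6 of the appendix, $\|\lambda_{k+1}-\lambda_k\|_1\le\eta$, and for every $j$ and $n$,
$$\sum_{k\le n}\big(\tau_k(j)-y_k(j)\big)\le\sum_{k\le n}\lambda_k\cdot(\tau_k-y_k)+\frac{\log(J+1)}\eta+\frac{\eta n}2.\tag{5}$$
It remains to control the weighted deficit on the right and to compare $b_k$ with $b^*$.

#### 4.2.1 Outline of the Regret Analysis

- **Step 1.** Lemma 1 splits the weighted deficit into an evidence term, a queue term and a martingale. The elimination rule bounds the evidence term in each frame.
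- **Step 2.** The queue term is the main difficulty. A candidate that is followed at step $h$ may lie above the envelope at step $h+1$, and its excess is then lost. Lemma 3 shows that the prices cover this loss. It relies on Lemma 2: the envelope can only rise slowly, so its total fall is also small.
- **Step 3.** Lemma 4 shows that $\theta^*$ survives whenever $b\le b^*$. Lemma 5 deduces that there are at most $m$ frames, and that the guesses are on average almost as large as $b^*$.

Lemmas 1–3 hold on every sample path.

#### 4.2.2 Detailed Proof

**Lemma 1.** *In every episode, $\lambda_k\cdot(\tau_k-y_k)\le2\sigma+E_k+U_k+M_k$, where*
$$E_k=\frac1\sigma\sum_{h=0}^H\big\langle s_h(\xi_h-s_h/2)\big\rangle,\qquad U_k=\frac1\sigma\sum_{h=0}^H\big\langle s_h(\bar e_h-Z_h)+2\sigma Z_h-s_h^2/2\big\rangle,$$
$$M_k=\frac1\sigma\sum_{h=0}^{H-1}\big\langle s_h\big(e_{h+1}(x_{h+1})-\bar e_h\big)\big\rangle.$$

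*Proof.* Let $\ell_h=\lambda\cdot\mathbf g_h(x_h,a_h)/H$. Suppose $s_h^\theta>0$. Since $a_h$ is greedy, $\Gamma_h(x_h)=f_h^\theta(x_h,a_h)-p_h^\theta-s_h^\theta$. Using $p_h^\theta=Z_h^\theta+p_{h+1}^\theta$, we get
$$\begin{aligned}\Gamma_h(x_h)-\ell_h-\Gamma_{h+1}(x_{h+1})&=\xi_h^\theta-s_h^\theta-Z_h^\theta+\big(v_{h+1}^\theta(x_{h+1})-p_{h+1}^\theta-\Gamma_{h+1}(x_{h+1})\big)\\&\le\xi_h^\theta-s_h^\theta-Z_h^\theta+e_{h+1}^\theta(x_{h+1}).\end{aligned}$$
If $\Gamma_h(x_h)>0$, the weights $s_h^\theta/(\sigma N)$ sum to one by (4). Averaging with these weights gives
$$\Gamma_h(x_h)-\ell_h-\Gamma_{h+1}(x_{h+1})\le\frac1\sigma\big\langle s_h\big(\xi_h-s_h-Z_h+e_{h+1}(x_{h+1})\big)\big\rangle.\tag{6}$$
If $\Gamma_h(x_h)=0$, the left side of (6) is nonpositive and the right side is zero, so (6) still holds. Summed over $h=0,\dots,H$, the left sides equal $\Gamma_0-\lambda\cdot y$.

At step $0$, definition (2) gives $\langle\lambda\cdot\tau-p_0-\Gamma_0\rangle\le\sigma$. Since $\langle1\rangle>1/2$,
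$$\lambda\cdot\tau-\Gamma_0\le2\sigma+2\sum_{h=0}^H\langle Z_h\rangle.$$
Adding this to the sum of (6) and regrouping proves the lemma. $\square$

For the next three bounds, fix a frame and number its episodes from $1$. Let $T$ be at most the length of the frame.

One episode raises a counter by at most $(H+1)/2\le H$, because $\xi\le1$ and $s(1-s/2)\le1/2$. A counter that reaches $\iota$ is not updated again in the frame, so every counter is at most $\iota+H$. The sum of the $E_k$ equals the sum of the $N$ counters divided by $\sigma N$. Hence
$$\sum_{k=1}^TE_k\le\frac{\iota+H}\sigma.\tag{7}$$

The next lemma bounds the growth of all excesses by one function that does not depend on the candidate. We use the convention $e_{0,h}^\theta=0$ before the first episode of the frame.

**Lemma 2.** *Let $D=5H\sigma$. For each $1\le h\le H+1$ there are functions $\omega_{k,h}\ge0$ such that, for all $x$, all $k\le T$ and all $\theta\in\mathcal G_k$,*
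$$e_{k,h}^\theta(x)-e_{k-1,h}^\theta(x)\le\omega_{k,h}(x),\qquad\sum_{k=1}^T\omega_{k,h}(x)\le2+2DT.$$

*Proof.* For $h=H+1$ take $\omega=0$. Otherwise fix $h$ and $x$, and drop them from the notation.

Between consecutive episodes, $f^\theta$ changes by at most $\|\lambda_k-\lambda_{k-1}\|_1\le\eta$. The price $p^\theta$ is a sum of at most $H$ queues, so it falls by at most $4H\sigma$. Thus $f^\theta-p^\theta$ rises by at most $D$ at every action. Moreover, $\mathcal G_k\subseteq\mathcal G_{k-1}$ and $N$ is unchanged. It follows that $\gamma_{k-1}(a)+D$ satisfies the inequality in (2) in episode $k$. Therefore $\Gamma_k\le\Gamma_{k-1}+D$, and
$$\sum_{k=2}^T(\Gamma_{k-1}-\Gamma_k)^+=\Gamma_1-\Gamma_T+\sum_{k=2}^T(\Gamma_k-\Gamma_{k-1})^+\le1+DT.$$
Since $v^\theta-p^\theta$ also rises by at most $D$, we may take $\omega_1=1$ and $\omega_k=D+(\Gamma_{k-1}-\Gamma_k)^+$ for $k\ge2$. $\square$

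We now bound the queue term. The argument combines Lyapunov drift [18] with a moving comparator, as in online gradient descent [26]. The Lyapunov function is built so that a *decrease* in a candidate's excess never increases it. This matters because Lemma 2 controls only increases.

**Lemma 3.** $\displaystyle\sum_{k=1}^TU_k\le8H\kappa A+64H^2\kappa A\sigma T.$

*Proof.* Fix $h$ and $\theta$. For an episode with $\theta\in\mathcal G_k$, abbreviate
$$Z_k=Z_{k,h}^\theta,\qquad s_k=s_{k,h}^\theta,\qquad e_k=e_{k,h+1}^\theta,\qquad\bar e_k=\bar e_{k,h}^\theta.$$
For $t\in[0,1]$ and $z\in\mathbb R$, define
$$G_k(t)=\min\{1,\ \kappa\,\nu_h(e_k>t)\},\qquad\Phi_k(z)=\frac{z^2}4+2\int_0^1\Big(t-\frac z2\Big)^+G_k(t)\,dt.$$
Then $\Phi_k\ge0$ and
$$\Phi_k'(z)=\frac z2-\int_0^1\mathbb I\{t>z/2\}\,G_k(t)\,dt.$$
This derivative is $1$-Lipschitz, and it is nonpositive for $z\le0$.

By Assumption 2, the probability of $\{e_k>t\}$ under any $\mathbb P_h(\cdot|x,a)$ is at most $G_k(t)$. So for $z\ge0$,
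$$\bar e_k\le\int_0^1G_k(t)\,dt\le\frac z2+\int_0^1\mathbb I\{t>z/2\}\,G_k(t)\,dt.$$
We also have $\int_0^1G_k\le\kappa\nu_h[e_k]$. Together these give
$$\frac z2-\kappa\nu_h[e_k]\le\Phi_k'(z)\le z-\bar e_k\qquad(z\ge0).\tag{8}$$

*Change of the queue.* Since $\Phi_k$ is nonincreasing on $(-\infty,0]$, taking the positive part of its argument cannot increase it. By smoothness and (8),
$$\begin{aligned}\Phi_k(Z_{k+1})-\Phi_k(Z_k)&\le\Phi_k'(Z_k)(s_k-4\sigma)+\tfrac12(s_k-4\sigma)^2\\&\le s_k(Z_k-\bar e_k)-2\sigma Z_k+4\sigma\kappa\nu_h[e_k]+\tfrac12s_k^2+8\sigma^2.\end{aligned}$$
Rearranging,
$$s_k(\bar e_k-Z_k)+2\sigma Z_k-\tfrac12s_k^2\le\Phi_k(Z_k)-\Phi_k(Z_{k+1})+4\sigma\kappa\nu_h[e_k]+8\sigma^2.\tag{9}$$

*Change of the function.* We have $G_k(t)-G_{k-1}(t)\le\kappa\,\nu_h(e_{k-1}\le t<e_k)$. For $z\ge0$, Fubini's theorem and Lemma 2 give
$$\Phi_k(z)-\Phi_{k-1}(z)\le\kappa\,\nu_h\big[(e_k^2-e_{k-1}^2)^+\big]\le2\kappa\,\nu_h\big[e_k\,\omega_{k,h+1}\big].\tag{10}$$

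*Summation.* The episodes $k\le T$ with $\theta\in\mathcal G_k$ form an initial segment $1,\dots,T_\theta$. Since $\Phi_0(Z_1)=\Phi_0(0)=0$ and $\Phi_{T_\theta}\ge0$, inequality (10) yields
$$\sum_{k=1}^{T_\theta}\big(\Phi_k(Z_k)-\Phi_k(Z_{k+1})\big)\le\sum_{k=1}^{T_\theta}\big(\Phi_k(Z_k)-\Phi_{k-1}(Z_k)\big)\le2\kappa\sum_{k=1}^{T_\theta}\nu_h\big[e_k\,\omega_{k,h+1}\big].$$
Now sum (9) over $k$ and $\theta$, and divide by $\sigma N$. Because $\omega$ does not depend on $\theta$, we can apply the bound $\langle e_{h+1}(x)\rangle\le A\sigma$ from (4) inside the integrals. Step $h$ therefore contributes at most
$$2\kappa A\,\nu_h\Big[\sum_{k=1}^T\omega_{k,h+1}\Big]+(4\kappa A+8)\sigma T\le4\kappa A(1+DT)+12\kappa A\sigma T\le4\kappa A+32H\kappa A\sigma T$$
to $\sum_kU_k$. There are $H+1\le2H$ steps, which proves the lemma. $\square$

We return to the global numbering of episodes. Let $\mathcal E$ be the event that $\theta^*$ is never removed during a run with $b\le b^*$.

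**Lemma 4.** $\Pr(\mathcal E)\ge1-K^{-2}$.

*Proof.* Apply (1) to $\pi^*$ and to $\pi^\circ$, and take the maximum. For $h\ge1$ and every $\lambda$, this gives
$$f_h^{\theta^*}\le\lambda\cdot\mathbf g_h/H+\mathbb P_hv_{h+1}^{\theta^*}.$$
If $b\le b^*$, the same inequality holds at $h=0$, because by (3),
$$\lambda\cdot\tau\le\frac{\lambda\cdot\mathbf V^\sharp}H\le\frac{\max\{\lambda\cdot\mathbf V^{\pi^*},\ \lambda\cdot\mathbf V^{\pi^\circ}\}}H\le\mathbb P_0v_1^{\theta^*}.$$

Condition on the history up to $(x_h,a_h)$. The stake $s=s_h^{\theta^*}\ge0$ is then fixed, while $\xi=\xi_h^{\theta^*}$ has nonpositive mean and lies in an interval of length one. Hoeffding's lemma gives $\mathbb E\,e^{s\xi-s^2/2}\le1$.

Suppose that a frame with $b\le b^*$ and $\theta^*\in\mathcal G$ starts at a given episode. Then $\exp(B^{\theta^*})$, accumulated step by step and stopped when the frame ends, is a nonnegative supermartingale starting at $1$. By Ville's inequality, it reaches $e^\iota$ with probability at most $e^{-\iota}=K^{-3}$. A union bound over the $K$ possible starting episodes finishes the proof. $\square$

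**Lemma 5.** *Every run starts with $c\ge1$ and $0\le b\le u\le1$. On $\mathcal E$, there are at most $m$ frames, and $\sum_{k\le n}(b^*-b_k)\le I$ for all $n\le K$.*

*Proof.* Call episodes $2^i,\dots,2^{i+1}-1$ *epoch* $i$. The first run has $c=u=1$.

Consider a run that starts at episode $k_0$ of epoch $i$ with $c\ge1$ and $u\in[0,1]$. Then $0\le b\le u$. The run has at most $2^i$ episodes, and $b-u\ge-2^{-i}c$. So for every episode $n$ of the run,
$$i+1+\sum_{k\le n}(b_k-u)\ge0.\tag{11}$$
If the next run begins a new epoch, then $i$ grows by one and $u$ does not grow. By (11), the next value $c'$ is at least $1$. Otherwise the current run was refuted and $u$ is replaced by $b$, so
$$c'=c+(k_0-1)(u-b)\ge c.\tag{12}$$
This proves the first claim by induction.

On $\mathcal E$, every refuted run has $b>b^*\ge0$. Hence $u\ge b^*$ throughout, and (11) gives $\sum_{k\le n}(b^*-b_k)\le i+1\le I$.

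Since $b>0$ in a refuted run, we also have $u-b=2^{-i}c<1$. For $i\ge1$ we have $k_0-1\ge2^{i-1}$, so (12) gives $c'\ge3c/2$. If the $t$-th run of epoch $i\ge1$ is refuted, then $(3/2)^{t-1}\le c<2^i$, which forces $t\le2i$. Thus epoch $i$ has at most $2i+1$ runs, and this also holds for $i=0$.

The total number of runs is at most $\sum_{i<I}(2i+1)=I^2$. Within a run, $N$ is at least halved from one frame to the next. Each run therefore has at most $1+\log_2|\Theta|$ frames. $\square$

We now combine the bounds. By (4), $\langle s_he_{h+1}(x_{h+1})\rangle/\sigma\in[0,1]$. The stakes $s_h^\theta$ and the functions $e_{h+1}^\theta$ are determined before $x_{h+1}$ is drawn. So $\sum_kM_k$ is a sum of $HK$ martingale differences, each with range at most one. Likewise, $y_k(j)\in[0,1]$ has conditional mean $\mathbf V^{\pi_k}(j)/H$.

By Lemma 7 and a union bound over $j$, with probability at least $1-2K^{-3}$, for all $n$ and $j$,
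$$\sum_{k\le n}M_k\le\sqrt{HK\iota},\qquad\sum_{k\le n}\Big(y_k(j)-\frac{\mathbf V^{\pi_k}(j)}H\Big)\le\sqrt{KL}.\tag{13}$$
Assume from now on that $\mathcal E$ and (13) both hold. This has probability at least $1-2/K^2$.

Insert Lemma 1 into (5), and apply (7) and Lemma 3 to each of the at most $m$ frames. Since $\eta=H\sigma\ge\sigma$, we obtain
$$\sum_{k\le n}\Big(\tau_k(j)-\frac{\mathbf V^{\pi_k}(j)}H\Big)\le\frac L\sigma+67H^2\kappa A\sigma K+8mH\kappa A+\sqrt{HK\iota}+\sqrt{KL}.$$

Let $\Delta=H\sqrt{\kappa AKL}$. The first two terms equal $8\Delta$ and $67\Delta/8$, and each of the last two is at most $\Delta$. If $\kappa AL\le K$, the third term is at most $8\kappa AL\le8\Delta$. If $\kappa AL>K$, the left side is at most $K\le\Delta$. In both cases,
$$\sum_{k\le n}\big(H\tau_k(j)-\mathbf V^{\pi_k}(j)\big)\le27H\Delta\qquad(0\le j\le J,\ n\le K).\tag{14}$$

Take $j=0$, and use (3), Lemma 5 and $I\le\Delta$:
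$$\begin{aligned}\text{Regret}(n)&=n(V^{\pi^*}-Hb^*)+H\sum_{k\le n}(b^*-b_k)+\sum_{k\le n}(Hb_k-V^{\pi_k})\\&\le n\alpha H+28H\Delta\le n\alpha H+R.\end{aligned}$$
In part (a), $\alpha=0$. In part (b), $K\alpha H=HR/\delta$ and $\delta\le H$. This proves both regret bounds.

### 4.3 Constraint Violation

For $j\ge1$ we have $H\tau_k(j)=\rho_j+\epsilon$, so (14) gives
$$\text{Violation}(n)\le R-n\epsilon.$$
This equals $R$ when $\epsilon=0$, and it equals zero at $n=K$ when $\epsilon=R/K$. The proof of Theorem 1 is complete. $\blacksquare$

**Remark 2 (Approximation error).** Suppose $\mathbf Q^{\pi^*}$ is only within $\zeta$ of some $q\in\mathcal F$ in the supremum norm. Replace $\xi$ by $\xi-2\zeta/H$ in line 5. Lemma 4 then holds for $\theta^*=(q,q)$, and the bound in Lemma 1 grows by at most $2(H+1)\zeta/H$. The bounds in part (a) therefore grow by at most $2(H+1)\zeta K$. In particular, an infinite class can be replaced by a $1/K$-cover.

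## 5 Convergence and Near-Optimal Policies

Let $\bar\pi$ draw $k$ uniformly from $\{1,\dots,K\}$ and follow $\pi_k$ for the whole episode. By Theorem 1(a), with high probability $\bar\pi$ loses at most $\varepsilon$ reward against $\pi^*$ and violates each constraint by at most $\varepsilon$, once
$$K=\tilde{\mathcal O}\Big(\frac{H^4\kappa A\,(H\log|\mathcal F|+\log J)}{\varepsilon^2}\Big).$$
Under Assumption 3, part (b) makes $\bar\pi$ exactly feasible with $\tilde{\mathcal O}(H^2/\delta^2)$ times as many episodes.

Wei, Liu and Ying [22] proposed a heuristic that avoids storing a mixture: freeze the Q-functions and keep adapting only the multiplier. Inequality (1) justifies an idealized version of it, in any CMDP.

**Proposition 1.** *Suppose $\mathbf Q^{\pi^*}$ and $V^{\pi^*}$ are known. Act greedily for $\lambda_k\cdot\mathbf Q^{\pi^*}$, and update $\lambda_k$ by lines 3 and 7 with $\tau=(V^{\pi^*},\rho_1,\dots,\rho_J)/H$ and $\eta=\sqrt{2\log(J+1)/K}$. Then the expected regret, and the expected violation of each constraint, are at most $H\sqrt{2K\log(J+1)}$.*

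*Proof.* Summing (1) along the greedy trajectory gives $\lambda_k\cdot\mathbf V^{\pi_k}\ge\lambda_k\cdot\mathbf V^{\pi^*}\ge H\lambda_k\cdot\tau$. Now take expectations in (5). $\square$

## 6 Lower Bounds

Known bandit lower bounds show that the rate in Theorem 1 cannot be improved in $\kappa$, $A$ or $K$, apart from logarithms.

**Proposition 2.** *Let $A\ge2$, $\kappa=A^t$ with $t\ge1$, and $H=t+2$. For each $K$ there is a class with $|\mathcal F|\le\kappa A$ for which every algorithm has expected regret $\Omega(\min\{\sqrt{\kappa AK},K\})$ on some CMDP satisfying Assumptions 1–3.*

*Proof.* For $n\ge2$ arms, there are $n$ Bernoulli bandit instances such that every algorithm has expected regret $\Omega(\min\{\sqrt{nK},K\})$ on one of them [4, Theorem 5.1 and its proof]. Take $n=\kappa A$.

The first $t$ actions select a leaf of an $A$-ary tree, and the next action selects an arm at that leaf. The final state is rewarding with probability equal to the mean of that arm. Each step has at most $\kappa$ states, so Assumption 2 holds with uniform $\nu_h$. Use one constraint with $g\equiv1$ and $\rho=0$, and let $\mathcal F$ contain the Q-functions of an optimal policy for each instance. $\square$

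Realizable contextual bandits embed in the same way with $H=\kappa=2$. For large $K$, their lower bound $\Omega(\sqrt{AK\log|\mathcal F|/\log A})$ [1] shows that the factor $\sqrt{\log|\mathcal F|}$ is also needed.

Finally, the separate Q-functions cannot be replaced by their Lagrangian combination. Let $H=1$ and $A=2$, and draw the state uniformly from $4K$ states. Give each state an independent, uniformly random correct action. Let $g$ indicate the correct action, and set $r=1-g$ and $\rho=3/4$. The optimal multiplier is $1$, and the combined Q-function $r+g\equiv1$ is known exactly. In each episode the state is new with probability at least $3/4$, so the expected utility is at most $5/8$. An algorithm given only the combined function therefore has expected violation at least $K/8$.

## 7 Conclusions

Under pushforward coverability, representing the reward and utility Q-functions of one feasible policy is enough to compete with it at the optimal $\sqrt K$ rate. No model or simulator is needed, and beyond the size of the class, the number of constraints enters only through its logarithm.

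Three limitations remain. Priced-Q runs in time polynomial in $|\mathcal F|$ and $J$, rather than in their logarithms. We have not shown that its dependence on $H$ is optimal. Its guarantees are cumulative, so the policy in an individual episode may be infeasible.

## Appendix A: Notation Table

| Notation | Meaning |
|---|---|
| $\kappa,\ \nu_h$ | coverability coefficient and covering distributions |
| $\lambda,\ \tau,\ y$ | weights, normalized target, normalized episode totals |
| $\mathcal G,\ N$ | surviving candidates, and their number at the start of the frame |
| $f^\theta,\ v^\theta$ | weighted predictions of candidate $\theta$ |
| $Z^\theta,\ p^\theta,\ B^\theta$ | its queues, prices and evidence counter |
| $s^\theta,\ \xi^\theta,\ e^\theta$ | its stake, temporal-difference error and excess |
| $\gamma,\ \Gamma$ | envelopes of state-action pairs and of states |
| $b,\ u$ | reward guess and upper estimate of $b^*$ |

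## Appendix B: Useful Lemmas

Both lemmas are standard.

**Lemma 6 (Exponential weights [10]).** *Let $d_k\in[-1,1]^{J+1}$, $X_k=\sum_{k'<k}d_{k'}$ and $\lambda_k(j)\propto e^{\eta X_k(j)}$. Then $\|\lambda_{k+1}-\lambda_k\|_1\le\eta$, and for all $j$ and $n$,*
$$X_{n+1}(j)\le\sum_{k\le n}\lambda_k\cdot d_k+\frac{\log(J+1)}\eta+\frac{\eta n}2.$$

*Proof.* By Hoeffding's lemma, $\log\sum_je^{\eta X_k(j)}$ increases by at most $\eta\lambda_k\cdot d_k+\eta^2/2$ in round $k$. It starts at $\log(J+1)$ and ends at no less than $\eta X_{n+1}(j)$. This gives the second claim.

For the first claim, let $\lambda^t(j)\propto\lambda_k(j)e^{td_k(j)}$ for $0\le t\le\eta$. The $\ell_1$ norm of $d\lambda^t/dt$ is the mean absolute deviation of $d_k$ under $\lambda^t$. This is at most the standard deviation, and hence at most $1$. $\square$

**Lemma 7 (Maximal Azuma–Hoeffding inequality).** *Let $Y_1,\dots,Y_T$ be martingale differences, each lying conditionally in an interval of length one. For any $\beta>0$, with probability at least $1-e^{-\beta}$, we have $\sum_{t\le n}Y_t\le\sqrt{T\beta/2}$ for all $n\le T$.*
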